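# The non-uniqueness set of topological opinion dynamics can have full Hausdorff dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topological bounded confidence model, each of $N$ agents with opinions in $\mathbb R^n$ is attracted by its $\kappa$ nearest neighbors. The right-hand side is discontinuous, and solutions are known to be unique for almost every initial datum. We show that this cannot be improved in terms of Hausdorff dimension. There is an absolute constant $\kappa_0$ such that, for $n\ge2$, $\kappa\ge\kappa_0$, $N\ge\kappa+\kappa_0$ and every positive nondecreasing Lipschitz interaction function, the initial data with more than one Caratheodory solution form a set of dimension $nN$. For scalar opinions and analytic interaction functions, the dimension is instead at most $N-1$.

## 1 Introduction and summary of results

In many models of social dynamics, the state of the system decides who interacts with whom. In the metric model of Hegselmann and Krause [10], an individual listens to all opinions within a given distance. In topological models, motivated by observations of flocks [3], an individual listens to a fixed number of closest ones. In continuous time both rules lead to discontinuous differential equations, and several solutions may start from the same configuration.

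The usual remedy is to prove uniqueness for almost every initial datum. For metric interactions, see [5] on the line and [13] in any dimension. For topological interactions the result is due to Ceragioli, Frasca, Piccoli and Rossi [8], and a second-order model is treated in [4].

We ask how small the exceptional set is. Codimension one is the natural guess. The vector field has finitely many regular pieces, separated by quadrics, and none of these surfaces attracts trajectories from both sides. One therefore expects a trajectory to lose uniqueness only by meeting a set of codimension two, and such trajectories should fill hypersurfaces. Counts of this kind appear in the proofs of [8, Proposition 9] and [4, Lemma 3.3]. For the model of [8], we show that the guess can fail by the largest possible amount.

The closest earlier phenomenon that we know is chaotic chattering, found by Zelikin, Lokutsievskiy and Hildebrand [15] in discontinuous Hamiltonian systems. There, a Cantor-like family of trajectories enters a singular point in finite time. Our task is to make such a family as thick as the phase space. In another direction, specially constructed Sobolev fields have non-unique trajectories from sets of positive measure [7, 11]. Here the field is prescribed, and it can be piecewise linear.

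### 1.1 Mathematical model and main results

Consider $N$ agents with states $x_i\in\mathbb R^n$, and let $1\le\kappa\le N-1$. The set $N_i(x)$ consists of the $\kappa$ other agents closest to $i$, with ties resolved in favor of the lower index. The dynamics is
$$\dot x_i=\sum_{j\in N_i(x)}a(\|x_j-x_i\|)(x_j-x_i).\tag{1}$$
As in [8], we assume throughout that $a:[0,\infty)\to[0,\infty)$ is Lipschitz, nondecreasing, and positive on $(0,\infty)$. The basic example is $a\equiv1$. We denote by $\mathcal A\subset\mathbb R^{nN}$ the set of initial data with more than one Krasovsky solution.

**Theorem 1 (Full dimension).** *There is an absolute constant $\kappa_0$ with the following property. Let $n\ge2$, $\kappa\ge\kappa_0$, $N\ge\kappa+\kappa_0$ and $T>0$. For every $a$ as above, there is a set of initial data of Hausdorff dimension $nN$ from each of which:*

- *the Krasovsky solution of (1) is unique up to some time $t^*<T$, and it is a Caratheodory solution whose interaction graph changes infinitely often;*
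- *this solution has two Caratheodory continuations, which differ immediately after $t^*$.*

*In particular, $\dim_H\mathcal A=nN$.*

**Theorem 2 (Upper bounds).**

*(i) For all $n,\kappa,N$, the set $\mathcal A$ has zero Lebesgue measure.*

*(ii) If $n=1$ and $a$ is real analytic on $(0,\infty)$, then $\dim_H\mathcal A\le N-1$.*

Statement (i) is [8, Proposition 9]. Its proof there ends by integrating the size of single trajectories over a set of codimension two. As a dimension count, this would give $\dim_H\mathcal A\le nN-1$, which Theorem 1 rules out. We therefore include a short proof that avoids this step. Statement (ii) shows that the hypothesis $n\ge2$ cannot be removed from Theorem 1.

**Remark 1 (No power law).** In the setting of Theorem 1, for every $\alpha>0$ some bounded part of $\mathcal A$ has an $r$-neighborhood of volume at least $r^\alpha$ for all small $r$. Indeed, lower box dimension dominates Hausdorff dimension. Hence no single positive exponent bounds, on all bounded sets, the volume of data within distance $r$ of non-uniqueness.

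The proof of Theorem 1 uses a configuration where nine agents each hesitate between two neighbors. Near it, the nine ties behave as two coupled relay oscillators, one fast and one slow. The fast one makes about $K$ turns per half-period of the slow one. This stretches a curve by a factor of order $K$ and cuts it into order $K$ pieces. By selecting pieces, we keep all the other variables under control, at the cost of a constant factor in their number. A small drift then brings both oscillators to zero amplitude in finite time.

Two ideas come from smooth dynamics. The use of a strong twist to produce thick Cantor sets is familiar from the standard map [2, 9]. The selection of pieces to steer weaker directions is the idea behind blenders [6].

## 2 Generalized solutions and relays: definitions and basic facts

### 2.1 Solutions and dimension

A *Caratheodory solution* of $\dot x=f(x)$ is an absolutely continuous curve satisfying the equation almost everywhere. A *Krasovsky solution* satisfies instead
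$$\dot x\in\bigcap_{r>0}\overline{co}\,f(B(x,r))$$
almost everywhere. Every Caratheodory solution is a Krasovsky solution. For (1), Krasovsky solutions exist for all positive times, and the convex hull of the opinions does not grow [8, Propositions 6 and 7].

We use two standard facts.

- **D1)** Suppose that a compact interval contains $B\ge2$ disjoint closed intervals, each of which contains $B$ more, and so on. If the intervals of generation $j$ are at mutual distance at least $c\Lambda^{-j}$, the limit set has dimension at least $\log B/\log\Lambda$. This is the mass distribution principle, with mass $B^{-j}$ on each interval.
- **D2)** If $E\subset\mathbb R\times\mathbb R^d$ meets $\mathbb R\times\{y\}$ in a set of dimension at least $s>0$ for all $y$ in a nonempty open set, then $\dim_HE\ge d+s$. This follows from [12, Theorem 7.7].

### 2.2 A system of nine relays

Let $\theta=(p,q,w,r,\tilde r,\sigma_1,\dots,\sigma_4)\in\mathbb R^9$. Let $s\in\{\pm1\}^9$ be the vector of signs of $\theta$, with either value allowed at zero. Set $\gamma_0=2\sqrt5-4\approx0.472$. For a small $\eta>0$, consider the system $\dot\theta=F(s)$ given by
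$$\begin{aligned}
\dot p&=\tfrac32-2s_r+\tfrac32s_{\tilde r},&\dot q&=s_p,\\
\dot w&=\gamma_0-\tfrac12-\tfrac12s_q+\eta s_{\sigma_1},&\dot r&=\dot{\tilde r}=s_w,\\
\dot\sigma_1&=s_{\sigma_4}-\tfrac12s_p,&\dot\sigma_{j+1}&=s_{\sigma_j}\quad(j=1,2,3).
\end{aligned}\tag{2}$$
It conserves the *gap* $g=r-\tilde r$, and it is invariant under simultaneous dilations of $\theta$ and time. The *inputs* of a coordinate are the coordinates whose signs appear in its equation.

**Definition 1.** A solution of (2) is *regular* on $[0,T]$ if no coordinate vanishes at $0$ or $T$ and, whenever a coordinate vanishes, its inputs and its velocity are nonzero. An *$\varepsilon$-perturbation* of (2) is a system
$$\dot X=(F(s),0)+E_s(X),\qquad X=(\theta,z)\in\mathbb R^9\times\mathbb R^d,$$
in which every $E_s$ is bounded by $\varepsilon$ and $\varepsilon$-Lipschitz.

**Lemma 1 (Persistence).** *Let $Q$ be a compact set of initial data of solutions that are regular on $[0,T]$. The time-$T$ map $\Phi$ of (2) is locally affine on a neighborhood $U$ of $Q$, which can be chosen so that the following holds for small $\varepsilon$.*

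*Every $\varepsilon$-perturbation has a unique Krasovsky solution on $[0,T]$ from each point of $U\times\mathbb R^d$. It is a Caratheodory solution, and each coordinate of $\theta$ changes sign as often as for (2). The time-$T$ map differs from $\Phi\times\mathrm{id}$ by a map that is $O(\varepsilon)$ and locally $O(\varepsilon)$-Lipschitz.*

*Proof.* By compactness and subdivision of time, it suffices to work near one regular solution with a single switching time. Let $J$ index the coordinates that vanish at that time. For $i\in J$, the component $F_i$ is a nonzero constant along nearby solutions. Thus $\theta_i$ is strictly monotone and has one zero $t_i$. In particular, nearby Krasovsky solutions are Caratheodory solutions.

Set $\mathcal E(t)=\int_0^tE_s(X)$. Then
$$\theta_i(0)+F_it_i+\mathcal E_i(t_i)=0.$$
Since $F$ is affine in $s$, the vector $X(T)-\mathcal E(T)$ is a fixed affine function of $X(0)$ and the $t_i$.

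For two solutions, put $D=\sup\|X-\tilde X\|+\sum|t_i-\tilde t_i|$. We have $\sup\|\mathcal E-\tilde{\mathcal E}\|=O(\varepsilon D)$, hence
$$t_i-\tilde t_i=-\big(\theta_i(0)-\tilde\theta_i(0)\big)/F_i+O(\varepsilon D).$$
It follows that $D\le C\|X(0)-\tilde X(0)\|+C\varepsilon D$. Absorbing the last term gives uniqueness and the stated estimates. ∎

## 3 Dynamics of the relay system

In this section we study (2) on the hyperplane $g=10$.

### 3.1 The fast oscillator

As long as $\sigma_1$ keeps its sign, $Z=(p,q,w,r)$ satisfies
$$\dot p=\begin{cases}2&r<0\\-2&0<r<10\\1&r>10,\end{cases}\qquad
\dot q=s_p,\qquad
\dot w=\begin{cases}\gamma&q<0\\\gamma-1&q>0,\end{cases}\qquad
\dot r=s_w,\tag{3}$$
with $\gamma=\gamma_0\pm\eta$. For $(\gamma,P)$ near $(\gamma_0,42)$, let $Z_P$ be the solution with
$$Z_P(0)=\big(0,\,-(1-\gamma)P/2,\,0,\,P/2-30\big).$$
It meets $r=0$, $q=0$, $p=0$ and $r=10$ at the successive times
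$$30-P/2,\qquad(1-\gamma)P/2,\qquad60-P,\qquad40-P/2,$$
and it returns to $p=w=0$ at time $P/2$. System (3) is reversed by $(p,w)\mapsto(-p,-w)$, so $Z_P$ has period $P$. All its switchings are regular.

We now linearize. When a coordinate $\theta_j$ crosses zero, the variation of the coordinate that it drives increases by $\delta\theta_j/\dot\theta_j$ times the jump in the driven velocity. The increments do not depend on $P$. We list them with their times for $P=42$.

| Times | Zero of | Variation | Increment |
|---|---|---|---|
| $9,\ 33$ | $r$ | $\delta p$ | $-4\,\delta r$ |
| $21(1\mp\gamma)$ | $q$ | $\delta w$ | $-\delta q$ |
| $18,\ 24,\ 42$ | $p$ | $\delta q$ | $\delta p$ |
| $19,\ 23$ | $\tilde r$ | $\delta p$ | $3\,\delta r$ |
| $21$ | $p$ | $\delta q$ | $2\,\delta p$ |
| $21$ | $w$ | $\delta r$ | $b\,\delta w$, where $b=2/(1-\gamma)$ |
| $42$ | $w$ | $\delta r$ | $c\,\delta w$, where $c=2/\gamma$ |

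Their composition is the monodromy $M$ from time $1$ to time $1+P$. Omitting the symbol $\delta$, it reads
$$\begin{aligned}
p'&=p-2r-b(w-q),\\
q'&=5p+q-6r+2b(w-q),\\
w'&=-4p-2q+w+4r-3b(w-q),\\
r'&=r+b(w-q)+cw'.
\end{aligned}$$
The vectors $V=\dot Z_P(1)=(2,1,\gamma,1)$ and $W=\partial_PZ_P(1)$ satisfy $MV=V$ and $MW=W-V$. Since $\det M=1$, the other eigenvalues are $\lambda^{\pm1}$, where
$$\lambda+\lambda^{-1}=\operatorname{tr}M-2=2-\frac{10}{1-\gamma}+\frac8\gamma .$$
This expression vanishes at $\gamma_0$. We can therefore choose $\lambda=\lambda_\gamma$ and an eigenvector $E_\gamma$, analytic in $\gamma$, with $|\lambda_\gamma|=1$ and $\lambda_{\gamma_0}=\mathrm i$.

For small $\zeta\in\mathbb C$, let $\Psi_\gamma(\psi,P,\zeta)$ be the value at time $\psi$ of the solution that equals $Z_P(1)+\operatorname{Re}(\zeta E_\gamma)$ at time $1$. The time-$P$ map is affine near $Z_P(1)$, so the identity
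$$\Psi_\gamma(\psi+P,P,\zeta)=\Psi_\gamma(\psi,P,\lambda_\gamma\zeta)\tag{4}$$
is exact. These solutions stay near the periodic orbit forever. We call $\psi$ the *phase*.

The orbit $Z_{42}$ has no switchings for $\psi\in(15,17)\cup(19,21)$. Near compact parts of either interval, $\Psi_\gamma$ is an invertible affine map with coefficients analytic in $\gamma$. We rescale by
$$P=42+\eta\hat P,\qquad\zeta=\eta\hat\zeta .$$
In Lemmas 2 and 3 and in (5), $O(\eta)$ denotes an affine function of the coordinates whose coefficients are at most an absolute constant times $\eta$.

**Lemma 2 (Effect of a kick).** *Let $\psi_*\in\{16,20\}$. Suppose that $\gamma$ changes from $\gamma_0\mp\eta$ to $\gamma_0\pm\eta$ at phase $\psi_*+v$, where $|v|\le1/5$. Then the phase changes by $O(\eta)$, and $(\hat P,\hat\zeta)$ changes by*
$$\pm(\alpha_*+\alpha v,\ \beta_*+\beta v)+O(\eta).$$
*The constants $\alpha_*,\beta_*$ depend only on $\psi_*$. The constants $\alpha,\beta$ are nonzero and do not depend on $\psi_*$.*

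*Proof.* Let $\Pi_\gamma$ be the $(P,\zeta)$ part of $\Psi_\gamma^{-1}$. Expansion in $\gamma$ gives the formula, with leading term $\pm2\,\partial_\gamma\Pi(Z_{42}(\psi_*+v))$ evaluated at $\gamma_0$.

The map $\Pi_\gamma$ is constant along (3), and the derivative of the vector field with respect to $\gamma$ is the basis vector $\mathbf e_w$. Differentiating this invariance in $\gamma$ gives $(\alpha,\beta)=-2D\Pi\,\mathbf e_w$. The linearized flow fixes $\mathbf e_w$ for times in $(0,21)$. We may thus evaluate $D\Pi\,\mathbf e_w$ at time $1$, for both values of $\psi_*$.

At time $1$, the differentials $dP$ and $d\zeta$ are left eigenvectors of $M$ that vanish on $V$. If one of them vanished on $\mathbf e_w$, it would also vanish on $M^{\pm1}\mathbf e_w$. Using $bc=2(b+c)$, we find that the $(p,q,r)$ components of $V$, $M\mathbf e_w/(b+c)$ and $M^{-1}\mathbf e_w/(b+c)$ are
$$(2,1,1),\qquad(-\gamma,2\gamma,-5),\qquad(\gamma-2,4-7\gamma,-1).$$
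Their determinant is $5(\gamma^2-16\gamma+10)$, which is positive at $\gamma_0$. So $V$, $\mathbf e_w$ and $M^{\pm1}\mathbf e_w$ span $\mathbb R^4$, and $\alpha,\beta\neq0$. ∎

### 3.2 The slow oscillator

Let $K$ be a large integer and $H=42K$. Let $S$ be the triangular wave of period $2H$ with $S(t)=t$ for $|t|\le H/2$. The functions $\sigma_j^0(t)=S(t-(j-1)H/2)$ solve the equations for $\sigma$ in (2) if the term $-\frac12s_p$ is dropped.

Let $q_*=21\gamma_0-5$. For $\gamma=\gamma_0$, this is the value of $q$ on $Z_{42}$ at both phases $16$ and $20$. Define the deviation
$$\xi=\big(\sigma_1+\tfrac12(q-q_*),\,\sigma_2,\,\sigma_3,\,\sigma_4\big)-\sigma^0(t).$$
The first entry of the bracket has derivative $s_{\sigma_4}$. Hence a bounded deviation changes only near the multiples of $H/2$.

*Step $k$* is the time interval $[kH-\frac12,(k+1)H-\frac12]$. We shall arrange twelve steps so that the zero of $\sigma_1$ near $kH$ occurs at a phase close to $\psi_k$, where
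$$(\psi_k,\omega_k)=\begin{cases}(16,1)&k=0,\dots,7\text{ and }k=12,\\(20,-1)&k=8,\dots,11.\end{cases}$$
The number $\omega_k$ is the value of $\dot q$ at phase $\psi_k$.

At the start of step $k$ we use the chart with $\gamma=\gamma_0-(-1)^k\eta$. Write the phase as $\psi_k-\frac12+u$, and set $y=(\hat P,\hat\zeta,\xi)\in\mathbb R^7$. Let $\psi_k+v$ be the phase at the coming zero of $\sigma_1$, which then occurs at time $kH+v-u$. At that time $q-q_*=\omega_kv+O(\eta)$, so the equation $\sigma_1=0$ gives
$$u=v+(-1)^k\big(\xi_1-\tfrac12\omega_kv\big)+O(\eta).\tag{5}$$
We use $(v,y)$ as affine coordinates of the state at the start of step $k$. The coordinates for $k=0$ and $k=12$ coincide.

Fix a large bound for $(\hat P,\hat\zeta)$, and let $\eta$ be small. A state is *in range* if it obeys this bound, $|v|\le1/5$ and $\|\xi\|\le1/50$. Then $|v-u|<1/8$, so the phases used above lie within $9/10$ of $\psi_k$.

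Define the linear map $A:\xi\mapsto\xi'$ by
$$\xi_2'=\xi_2+2\xi_1,\quad\xi_4'=\xi_4+2\xi_3,\quad\xi_3'=\xi_3+2\xi_2',\quad\xi_1'=\xi_1+2\xi_4'.$$

**Lemma 3 (One step).** *For each positive integer $m$ there is an affine map $(v,y)\mapsto(v',y')$ of the form*
$$\begin{aligned}
\hat P'&=\hat P+(-1)^k(\alpha_k+\alpha v)+O(\eta),\\
\hat\zeta'&=\lambda^m\big(\hat\zeta+(-1)^k(\beta_k+\beta v)+O(\eta)\big),\\
\xi'&=A(\xi-\omega_kv\,\mathbf e_2)+O(\eta),
\end{aligned}\tag{6}$$
$$u'=u+\psi_k-\psi_{k+1}+42(K-m)-m\eta\hat P'+O(\eta),\tag{7}$$
*with the following property. If $(v,y)$ and $(v',y')$ are in range, the solution from $(v,y)$ is regular on step $k$ and ends at $(v',y')$. Here $\lambda=\lambda_{\gamma_0+(-1)^k\eta}$, the constants $\alpha_k,\beta_k$ depend only on $\psi_k$, and the error terms do not depend on $m$ or $K$.*

*Proof.* The formulas for $\hat P'$, $\hat\zeta'$ and $u'$ follow from Lemma 2 and $m$ applications of (4).

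Near $kH$, the zero of $\sigma_1$ adds $2\xi_1-(q-q_*)$ to $\xi_2$, and the zero of $\sigma_3$ adds $2\xi_3$ to $\xi_4$. Near $(k+\frac12)H$, the zeros of $\sigma_2$ and $\sigma_4$ add $2\xi_2$ to $\xi_3$ and $2\xi_4$ to $\xi_1$. This gives $\xi'$.

Cyclically consecutive $\sigma_j$ never vanish together, and no fast coordinate vanishes together with $\sigma_1$. No coordinate vanishes at a state in range. The solution is therefore regular. ∎

We next regard the phases $v$ as controls.

**Lemma 4 (Controllability).** *Consider the recursion (6) without error terms and with $\lambda^m$ replaced by $\mathrm i$. There are controls $v_0,\dots,v_{11}$, linear in $y_0$, that lead from $y_0$ to $y_{12}=0$.*

*Proof.* The constants $\alpha_k$ and $\beta_k$ enter $y_{12}$ with factors $(-1)^k$ and $\mathrm i^k$. They cancel over each of the three groups of four steps. Hence $y_{12}$ is linear in $y_0$ and the controls, and the coefficient of $v_k$ is
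$$\big((-1)^k\alpha,\ \mathrm i^k\beta,\ -\omega_kA^{12-k}\mathbf e_2\big).$$
It suffices to show that these twelve vectors span $\mathbb R^7$.

The characteristic polynomial of both $A$ and $A^{-1}$ is $(t+1)^2(t^2-6t+1)$. The vectors $A^j\mathbf e_2$ for $j=-1,0,1,2$ are
$$(0,1,-2,4),\quad(0,1,0,0),\quad(0,1,2,0),\quad(8,1,4,4),$$
and they form a basis.

A linear functional annihilating the twelve vectors gives $c_1\in\mathbb R$, $c_2\in\mathbb C$ and a covector $\ell$ with
$$c_1\alpha(-1)^k+\operatorname{Re}(c_2\beta\,\mathrm i^k)=\omega_k\,\ell A^{12-k}\mathbf e_2,\qquad0\le k\le11.$$
The left side and the sequence $\ell A^{12-k}\mathbf e_2$ both satisfy the recurrence of order six with polynomial $(t^2+1)(t+1)^2(t^2-6t+1)$. They agree for $0\le k\le7$, hence for all $k$. For $8\le k\le11$ they are also opposite, so they vanish there. Thus $\ell=0$, and then $c_1=c_2=0$ because $\alpha,\beta\ne0$. ∎

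Along these controlled trajectories, $v_k$ and $\xi_k$ are linear in $y_0$. Fix $\varrho\in(0,1)$ so that they have norm at most $1/100$ whenever $\|y_0\|\le\varrho$. We take the bound on $(\hat P,\hat\zeta)$ in the definition of range to exceed by one all the values on these trajectories.

### 3.3 Branching of curves

A curve is *admissible* if, in the coordinates of step $0$, it is the graph of an $\eta$-Lipschitz function $y(v)$ on $|v|\le1/10$, with $\|y\|\le\varrho$.

**Proposition 1 (Branching).** *There are $\eta,c,C>0$ such that the following holds for all large $K$. Every admissible curve contains at least $(cK)^{12}$ disjoint closed arcs whose solutions are regular for a time $12H$. The time-$12H$ map sends each arc onto the graph of an $\eta/2$-Lipschitz function $y'(v')$ on $|v'|\le1/5$, with $\|y'\|\le\varrho/2$. Any two points of the arc satisfy*
$$2|\Delta v|\le|\Delta v'|\le(CK)^{12}|\Delta v|.$$
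*For fixed $K$, all these arcs lie in one compact set of initial data of regular solutions.*

*Proof.* Let $(v_k^*,y_k^*)$ be the trajectory of Lemma 4 from $y_0^*=y(0)$. Suppose that at step $k$ we have an $\eta$-Lipschitz graph over $|v|\le1/10$, lying within $C_k\eta$ of $y_k^*$. This holds for $k=0$. Restrict the graph to $|v-v_k^*|\le\eta$.

For small $\eta$, formula (6) shows that $\hat P'$ is monotone on this piece, with difference quotients of modulus between $|\alpha|/2$ and $2|\alpha|$. Its range is an interval $J$ of length at least $|\alpha|\eta$. Consider the integers $m$ such that
$$\frac{42(K-m)}{m\eta}\ \text{ lies in the middle third of }J,\qquad|\lambda^{m-1}-1|\le\eta .$$
For fixed $\eta$, the first condition describes a subinterval of $[K/2,2K]$ whose length is at least a constant times $K$. The second describes a set of integers with bounded gaps, since $|\lambda|=1$. There are thus at least $cK$ such integers.

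Fix one of them. By (5) and (7), $v'$ is a constant multiple, between $1/2$ and $3$, of
$$42(K-m)-m\eta\hat P'+G(v),$$
where $G$ and its Lipschitz constant are bounded independently of $K$. For large $K$, therefore, $v'$ is monotone in $v$, with difference quotients comparable to $K$. It takes large values of opposite signs at the two ends of the piece. Exactly one subarc is mapped onto $|v'|\le1/5$. Different integers $m$ give disjoint subarcs, since changing $m$ changes $u'$ by at least $41$.

We have $|\lambda^m-\mathrm i|\le C\eta$. By (6), the image of the subarc lies within $C_{k+1}\eta$ of $y^*_{k+1}$, with $C_{k+1}$ independent of $\eta$ and $K$. It is in range, so Lemma 3 applies. Since $y'$ is $O(1)$-Lipschitz in $v$, it is $\eta/2$-Lipschitz in $v'$ for large $K$.

Repeat this for twelve steps. As $y_{12}^*=0$, it suffices to have chosen $\eta$ with $C_{12}\eta\le\varrho/2$. Finally, each of the finitely many sequences of twelve integers in $[K/2,2K]$ defines a compact set of data that stay in range. Their union is the required compact set. ∎

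From now on $\eta$ is fixed.

## 4 Realization of the relays by agents

An agent hesitating between two neighbors affects its own tie, as well as the ties in which it is a candidate. If its two candidates are at distance of order $\delta$ from each other, these effects have orders $\delta^2$ and $\delta$ respectively. This lets us approximate (2), where no coordinate is its own input, with a number of agents that does not depend on the accuracy.

**Proposition 2 (Realization).** *There is an absolute constant $\kappa_0$ such that the following holds for $n\ge2$, $\kappa\ge\kappa_0$ and $N\ge\kappa+\kappa_0$. Given $\mathbf b\in\mathbb R^9$ and $\varepsilon>0$, there are smooth local coordinates $X=(\theta,z)$, centered at some $\bar x\in\mathbb R^{nN}$, in which (1) reads*
$$\dot X=(F(s)+\mathbf b,0)+E_s(X),$$
*with $E_s$ Lipschitz and $\|E_s\|\le\varepsilon$.*

*Proof.* We place all agents of $\bar x$ in a plane. Let $\delta>0$ be small.

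**Step 1: the core agents.** We use one *relay agent* $i$ for each coordinate of $\theta$. It will hesitate between two candidates $i^+$ and $i^-$, given in the table. Each star is a separate *auxiliary agent*, for which we set $\mu=0$.

| $i$ | $p$ | $\sigma_4$ | $q$ | $\sigma_1$ | $w$ | $\sigma_2$ | $r$ | $\tilde r$ | $\sigma_3$ |
|---|---|---|---|---|---|---|---|---|---|
| layer | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 4 |
| $i^+$ | $\tilde r$ | $\sigma_3$ | $p$ | $\sigma_4$ | $\sigma_1$ | $\sigma_1$ | $w$ | $w$ | $\sigma_2$ |
| $i^-$ | $r$ | $*$ | $*$ | $p$ | $q$ | $*$ | $*$ | $*$ | $*$ |
| $\mu_i$ | $\frac12$ | $1$ | $\frac12$ | $\eta$ | $1$ | $2$ | $2$ | $\frac32$ | $1$ |

Up to an additive constant, $F_i(s)$ is a positive multiple of $\mu_{i^+}s_{i^+}-\mu_{i^-}s_{i^-}$.

Layers are numbered modulo four. We assign the auxiliary agents to layers so that the candidates of layer $l$ always belong to layer $l-1$. This gives fifteen *core agents*, at most five per layer. The pairs $\{i^+,i^-\}$ form a forest whose trees have at most two edges. By the table, we can choose numbers $\chi_j$, distinct within each layer, with $\chi_{i^+}-\chi_{i^-}=\mu_i$.

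Layer $l$ will lie near the vertex $Y_l$ of the parallelogram
$$Y_1=(0,0),\quad Y_2=(4,0),\quad Y_3=(7,4),\quad Y_4=(3,4).$$
Set $d_l=\|Y_{l-1}-Y_l\|$ and $\nu_l=(Y_l-Y_{l+1})/d_{l+1}$. Let $\tau_l$ be the unit vector orthogonal to $\nu_l$ with $\tau_l\cdot\nu_{l-1}=4/5$. Then $\tau_l\cdot\nu_{l+1}=-4/5$ and $\tau_l\cdot\tau_{l-1}\ne0$.

Let $D_l$ be the disc with center $Y_l$ and radius $d_l$. The following facts are checked directly, using the central symmetry for $l=3,4$.

- The only vertex on $\partial D_l$ is $Y_{l-1}$.
- The points $Y_l\pm d_l\tau_l$ lie on no other circle. For $l=1,2$ they are $(0,\pm5)$, $(7.2,-2.4)$ and $(0.8,2.4)$.
- Each disc has an interior point outside the other closed discs. For $l=1,2$ take $(-3,-3)$ and $(6,-2)$.
- The point $(3.5,2)$ is interior to all four discs.

**Step 2: the ties.** Place each core agent $j$ of layer $l$ at
$$x_j=Y_l+\delta\chi_j\tau_l+\delta^2h_j\nu_l .$$
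For $i$ in layer $l$ and $j,k$ in layer $l-1$, we have
$$\frac{\|x_j-x_i\|^2-\|x_k-x_i\|^2}{\delta^2}=2d_l(h_j-h_k)+(\chi_j-\chi_k)(\chi_j+\chi_k-2\chi_i\,\tau_l\cdot\tau_{l-1})+O(\delta).\tag{8}$$
Define $\Theta_i=\|x_{i^-}-x_i\|^2-\|x_{i^+}-x_i\|^2$. Since the pairs form a forest, the implicit function theorem gives bounded $h_j=h_j(\delta)$ for which all nine $\Theta_i$ vanish. Their differentials are independent. One additive constant in $h$ remains free for each tree.

For a relay agent $i$, let $B_i$ be the open disc centered at $x_i$ whose boundary passes through its candidates. We can ensure that no other core agent $k$ lies on $\partial B_i$. Only layer $l-1$ needs attention. If $k$ belongs to a different tree than $i^\pm$, a generic choice of the free constants suffices. Otherwise, $k$ and one candidate $j$ of $i$ form the pair of another relay agent $i'$. The leading term of (8) vanishes for $i'$, so it does not vanish for $i$, because $\chi_i\ne\chi_{i'}$.

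The radius of $B_i$ is
$$R_i=d_l-\tfrac45\delta\chi_i+O(\delta^2).\tag{9}$$
For an auxiliary agent $i$, choose an open disc $B_i$ centered at $x_i$ whose radius satisfies (9) and whose boundary contains no core agent.

**Step 3: the number of neighbors.** The *count* of a core agent $j$ is the number of other agents in $B_j$, plus one if $j$ is a relay agent. We add further agents, called *fillers*, until all counts equal $\kappa$.

A *cut* of layer $l$ is the midpoint $\chi^*$ of two consecutive values $\chi_j$. Given a cut, a sign and a number $|u|\le u_0$, consider the point
$$Y_l+\big[d_l+\delta\chi^*(\mathbf n\cdot\tau_l-\tfrac45)\big]\mathbf n,\qquad\mathbf n=\pm\sqrt{1-u^2}\,\tau_l+u\nu_l .$$
Here $u_0$ is a small absolute constant. For $j$ in layer $l$, the distance of this point from $x_j$ is
$$R_j+\delta(\chi^*-\chi_j)(\mathbf n\cdot\tau_l-\tfrac45)+O(\delta^2).$$
With the plus sign, the point lies in $B_j$ exactly when $\chi_j>\chi^*$. With the minus sign, it does so exactly when $\chi_j<\chi^*$. For any other layer, it lies in all the discs of that layer or in none.

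Fix an integer $L\ge10/u_0$, and add fillers as follows.

1. At each cut, put $L$ fillers with the plus sign and a common parameter $u(\chi^*)$, to be chosen in Step 4.
2. At each cut, add fillers with $u=0$ and the appropriate sign until the two adjacent counts agree.
3. Use the points that belong to only one $D_l$ to equalize the counts of the four layers.

The number of agents used so far is bounded by an absolute constant $\kappa_0$. Raise the common count to $\kappa$ with fillers at $(3.5,2)$. This uses at most $\kappa+\kappa_0$ agents in all. Put the remaining ones far away.

Each auxiliary agent now has a locally constant set of neighbors. Each relay agent $i$ has $\kappa-1$ fixed neighbors, and its last neighbor is $i^+$ or $i^-$ according to the sign $s_i$ of $\Theta_i$.

**Step 4: the velocities.** At this configuration, the velocity of a core agent is
$$\bar v_j+\tfrac12s_j\,a(R_j)(x_{j^+}-x_{j^-}),$$
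where $\bar v_j$ is independent of $s$ and the last term is absent for auxiliary agents. Insert this into
$$\dot\Theta_i=2(x_{i^-}-x_i)\cdot\dot x_{i^-}-2(x_{i^+}-x_i)\cdot\dot x_{i^+}+2(x_{i^+}-x_{i^-})\cdot\dot x_i .$$
For $i$ in layer $l$ we obtain
$$\dot\Theta_i=G_i+\tfrac45\delta\,d_l\,a(d_{l-1})\,(\mu_{i^+}s_{i^+}-\mu_{i^-}s_{i^-})+O(\delta^2),\tag{10}$$
where $G_i$ is independent of $s$ and
$$G_i=2d_l\,\nu_{l-1}\cdot(\bar v_{i^-}-\bar v_{i^+})+O(\delta).$$

We claim that the $G_i$ can be given any prescribed values of size $O(\delta)$. For $j$ in layer $l$, let $n_j\le5$ be the number of its neighbors in layer $l-1$. Then
$$\nu_l\cdot\bar v_j=C_l+a(d_l)d_l\Big[n_j\,\nu_l\cdot\nu_{l-1}+L\sum_{\chi^*<\chi_j}u(\chi^*)\Big]+O(\delta),$$
where $C_l$ does not depend on $j$. By the choice of $L$, some parameter vector $u^0$ with entries at most $u_0/2$ in modulus makes the bracket constant on each layer. Hence
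$$G(u)=\mathcal L(u-u^0)+O(\delta),$$
with a remainder that is continuous and uniform in $u$. The linear map $\mathcal L$ does not depend on $\delta$. It is onto $\mathbb R^9$, again because the pairs form a forest. A right inverse of $\mathcal L$ and Brouwer's theorem prove the claim.

Take for $\theta_i$ the positive multiple of $\Theta_i/\delta$ that turns the middle term of (10) into the nonconstant part of $F_i$. By the claim we can arrange $\dot\theta=F(s)+\mathbf b+O(\delta)$. Fix $\delta$ so that the error is below $\varepsilon/4$.

Finally, move the fillers by an arbitrarily small generic amount, so that each filler has distinct distances to all other agents. This defines $\bar x$, near which the interaction graph depends only on $s$. Complete $\theta$ to a chart $(\theta,z)$ of $\mathbb R^{nN}$, and multiply $z$ by a small constant so that $\|\dot z\|<\varepsilon/4$. The conclusion holds in a small neighborhood of $\bar x$. ∎

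## 5 Size of the non-uniqueness set

### 5.1 Full dimension

*Proof of Theorem 1.* We choose, in this order, a large $K$, a small $\varepsilon$, a configuration $\bar x$ and a small scale $\rho_0$. Implicit constants may now depend on $K$. With $c,C$ from Proposition 1, set
$$B=\lceil(cK)^{12}\rceil,\qquad\Lambda=2(CK)^{12}.$$
We regard the coordinates $(v,y)$ of step $0$ as affine functions of $(p,q,w,r,\sigma)$. Then $(v,y,g,z)$ are coordinates on the whole space.

Call a graph $v\mapsto(y,g,z)$ over $|v|\le1/10$ *good* if $y(v)$ is admissible, $(g,z)$ is $\sqrt\varepsilon$-Lipschitz, and $g=10$ at some point.

**Claim.** *For small $\varepsilon$ and any $\varepsilon$-perturbation of (2), every good curve contains $B$ arcs with the following properties. The time-$12H$ map, followed by a dilation, sends each arc onto a good curve and expands $v$ by at most $\Lambda$. The parameter intervals of the arcs are separated by at least $1/(10\Lambda)$.*

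Apply Proposition 1 to $y(v)$, and take one of the resulting parameter intervals. On the good curve, $|g-10|\le\sqrt\varepsilon$. By Lemma 1, the perturbed values of $(v',y')$ differ from those in Proposition 1 by $O(\sqrt\varepsilon)$, and $(g,z)$ changes by $O(\varepsilon)$. Both estimates hold in the supremum and Lipschitz norms with respect to $v$.

Dilate the image so that $g=10$ at the point where the unperturbed $v'$ is zero. The factor is $1+O(\sqrt\varepsilon)$, so the estimate for $(v',y')$ persists. Keep the part with $|v'|\le1/10$. The margins in Proposition 1 make $y'(v')$ admissible and give the bounds on separation and expansion. Since $v$ is expanded by at least $3/2$, the new $(g,z)$ is $\sqrt\varepsilon$-Lipschitz. This proves the claim.

**A Cantor set on each initial segment.** Apply Proposition 2 with $\mathbf b=\frac\varepsilon2\mathbf e_{\tilde r}$ and accuracy $\varepsilon/8$. Extend each $E_s$ from a small closed ball to the whole space by composing it with the projection onto the ball. Every solution of the extended system satisfies
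$$\dot g\le-\varepsilon/4.\tag{11}$$
If $\rho_0$ is small, then for every $\rho\le\rho_0$ the rescaling $(X,t)\mapsto(X/\rho,t/\rho)$ turns this system into an $\varepsilon$-perturbation of (2). Call a curve *good at scale $\rho$* if its dilation by $1/\rho$ is good.

Take a good segment with constant $y$ and $z$ and with $g=10$, where $\|y\|<\varrho$ and $\|z\|<1$. Dilate it by some $\rho\in(\rho_0/2,\rho_0)$, and apply the claim repeatedly. Each new scale is the value of $g/10$ at a point reached from the segment. By (11) it stays below $\rho_0$, so the iteration never stops.

Generation $j$ consists of $B^j$ parameter intervals at mutual distance at least $\Lambda^{-j}/10$. By D1, their limit set has dimension at least $\log B/\log\Lambda$. The initial segments foliate an open set, with smooth coordinates $(v,y,z,\rho)$. By D2, the union $\mathcal Z_K$ of the limit sets satisfies
$$\dim_H\mathcal Z_K\ge nN-1+\frac{\log B}{\log\Lambda}.\tag{12}$$

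**Collapse in finite time.** Take a point of $\mathcal Z_K$, and let $\rho_1,\rho_2,\dots$ be its successive scales. By Lemma 1, its Krasovsky solution is unique and is a Caratheodory solution up to the time $t^*=12H\sum_j\rho_j$. Switchings occur at every stage.

At the start of each stage $g>0$, so (11) gives $t^*\le40\rho_0/\varepsilon$. In particular $\rho_j\to0$. Since $\|\theta\|=O(\rho_j)$ during stage $j$, we get $\theta(t^*)=0$. For small $\rho_0$ we have $t^*<T$, and the solution stays inside the ball where the extended system coincides with (1).

**Two continuations.** Consider the two sign vectors
$$(s_p,s_q,s_w,s_r,s_{\tilde r})=(1,1,-1,-1,-1),\qquad s_{\sigma_1}=\dots=s_{\sigma_4}=\pm1.$$
For each of them, (2) gives $s_iF_i(s)>0$ for all $i$. Hence, for small $\varepsilon$, the integral curve of the corresponding Lipschitz field from $x(t^*)$ immediately enters the open orthant with signs $s$. It therefore solves (1) for a positive time. The two orthants are disjoint, so the two continuations differ.

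The right side of (12) tends to $nN$ as $K\to\infty$, while $n$, $N$, $\kappa$ and $a$ stay fixed. The union of the sets $\mathcal Z_K$ has the required properties. ∎

**Remark 2.** These solutions meet the discontinuity set only at countably many times. Theorem 1 therefore holds for any rule used to break ties.

### 5.2 Upper bounds

The proof of (i) combines the sign of the jump across a tie, computed in [8], with a volume argument in the manner of Aizenman [1]. A lower bound on the Jacobian is also used in [4].

*Proof of Theorem 2.* For distinct $i,j,k$, set
$$\Theta_{ijk}=\|x_k-x_i\|^2-\|x_j-x_i\|^2=(x_k-x_j)\cdot(x_k+x_j-2x_i).$$
If $n\ge2$, these quadratic forms have rank $2n\ge4$, so they are irreducible. Different choices of $(i,\{j,k\})$ give different quadrics. Let $\mathcal S$ be the set where two quadrics meet or two agents coincide.

If $n=1$, we may work in a chamber $x_1<\dots<x_N$. Away from ties, $N_i\cup\{i\}$ is a block of $\kappa+1$ consecutive agents, which does not move left as $i$ increases. The function $t\mapsto a(|t|)t$ is increasing and locally Lipschitz, so $\dot x_{i+1}-\dot x_i\ge-C(x_{i+1}-x_i)$. Agents therefore do not collide in finite time. In this case let $\mathcal S$ be the union of the pairwise intersections of the hyperplanes $2x_i=x_j+x_k$.

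In both cases $\mathcal S$ is an algebraic set of codimension at least two. At a discontinuity outside $\mathcal S$, a single $\Theta=\Theta_{ijk}$ vanishes. The fields $f^\pm$ on its two sides satisfy
$$\nabla\Theta\cdot(f^+-f^-)=2a(\|x_j-x_i\|)\,\|x_j-x_k\|^2>0.\tag{13}$$
Call the point *bad* if $\nabla\Theta\cdot f^-\le0\le\nabla\Theta\cdot f^+$. At the other discontinuities, solutions cross transversally. Let $t^*(x)$ be the first time at which the solution from $x$ reaches $\mathcal S$ or a bad point. Then $\mathcal A\subset\{t^*<\infty\}$, and $\{t^*=0\}$ lies in finitely many hypersurfaces.

On the open set $\{t^*>t\}$, the time-$t$ map is injective and locally bi-Lipschitz. Each crossing multiplies volume by the ratio of the outgoing to the incoming normal speed, which exceeds one by (13). For data in a fixed bounded set, the Jacobian is thus at least $e^{-Ct}$.

Suppose that $t^*>0$ and that $x(t^*)$ is bad. By (13), we may assume $\nabla\Theta\cdot f^+>0$ there. A solution cannot return to $\Theta=0$ from the positive side near this point. So $\Theta<0$ just before $t^*$, which forces $\nabla\Theta\cdot f^-=0$ at $x(t^*)$. Consequently $|\Theta(x(t))|\le C(t^*-t)^2$ just before $t^*$.

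**Proof of (i).** We work in a bounded set. Let $U_r$ consist of the points that are within distance $r$ of $\mathcal S$ or satisfy $|\Theta_{ijk}|\le r^2$ for some triple. The first part has volume $O(r^2)$, as a tube around an algebraic set of codimension two [14]. The second has volume $O(r^2\log(1/r))$, by the product form of $\Theta_{ijk}$.

Fix $0<\tau<T$, and let $E_r$ be the set of data whose solution spends a time at least $cr$ in $U_r$ before $\min(t^*,T)$. For a suitable $c>0$, every datum with $\tau\le t^*\le T$ belongs to $E_r$ for all small $r$. By Fubini's theorem and the Jacobian bound,
$$cr\,|E_r|\le Te^{CT}|U_r|=o(r).$$
Fatou's lemma shows that $\{\tau\le t^*\le T\}$ is null. This proves (i).

**Proof of (ii).** We first show that switchings cannot accumulate at a finite $t^*$. Suppose that the set $I$ of agents that switch infinitely often before $t^*$ is nonempty. At $x(t^*)$, each $i\in I$ has a tie between a left candidate $l(i)$ and a right candidate $r(i)$, at some distance $R_i>0$. Put
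$$\theta_i=2x_i-x_{l(i)}-x_{r(i)},\qquad s_i=\operatorname{sgn}\theta_i,\qquad J_i=R_i\,a(R_i),$$
and put $J_j=0$ for $j\notin I$. As $t\to t^*$, for suitable constants $b_i$,
$$\dot\theta_i=b_i+2s_iJ_i-s_{l(i)}J_{l(i)}-s_{r(i)}J_{r(i)}+o(1).$$
Let $i$ be the leftmost agent maximizing $J_i$. Then $J_{l(i)}+J_{r(i)}<2J_i$. If $b_i\ge0$, it follows that $\dot\theta_i>0$ whenever $\theta_i>0$ near $t^*$. Since $\theta_i(t^*)=0$, we must have $\theta_i\le0$ near $t^*$. This contradicts the infinitely many transversal crossings. The case $b_i<0$ is symmetric.

So the last arc before $t^*$ follows one of finitely many fields $f$, each analytic in the chamber. It ends in $\mathcal S$, or on a tie hyperplane at a point where $f$ is tangent. In the second case $f$ is not tangent to that hyperplane throughout the chamber, since the arc could not then reach it from outside. The tangency set is thus a proper analytic subset of the hyperplane.

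The possible endpoints therefore lie in a set of dimension at most $N-2$. Its backward orbits under the fields $f$ fill a set $E$ of dimension at most $N-1$. If $0<t^*(x)<\infty$, then $x(t)\in E$ for some rational $t<t^*(x)$. The time-$t$ maps are locally bi-Lipschitz, which proves (ii). ∎

## 6 Future directions

For vector opinions and sufficiently large $\kappa$ and $N-\kappa$, the non-uniqueness set of (1) is Lebesgue null and has full Hausdorff dimension. The following questions are not settled here.

- What is the smallest $\kappa$ for which full dimension occurs? We did not optimize $\kappa_0$, and the construction does not cover $\kappa=1$ or $\kappa=2$.
- Is $\mathcal A$ null for a logarithmic refinement of Lebesgue measure?
- Does Theorem 2(ii) hold for every Lipschitz interaction function?
- Does Remark 1 prevent algebraic convergence rates, averaged over initial data, for numerical schemes?

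## References

[1] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.

[2] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D* 43, 1990.

[3] M. Ballerini et al. Interaction ruling animal collective behavior depends on topological rather than metric distance: evidence from a field study. *Proc. Natl. Acad. Sci. USA* 105, 2008.

[4] D. Benedetto, E. Caglioti and S. Rossi. Mean-field limit for particle systems with topological interactions. arXiv:2110.08099.

[5] V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. *SIAM J. Control Optim.* 48, 2010.

[6] C. Bonatti and L. J. Díaz. Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.* 143, 1996.

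[7] E. Bruè, M. Colombo and C. De Lellis. Positive solutions of transport equations and classical nonuniqueness of characteristic curves. arXiv:2003.00539.

[8] F. Ceragioli, P. Frasca, B. Piccoli and F. Rossi. Generalized solutions to opinion dynamics models with discontinuities. arXiv:2105.13159.

[9] P. Duarte. Plenty of elliptic islands for the standard family of area preserving maps. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11, 1994.

[10] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis, and simulation. *J. Artif. Soc. Soc. Simul.* 5(3), 2002.

[11] A. Kumar. Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields. arXiv:2301.05185.

[12] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[13] B. Piccoli and F. Rossi. Generalized solutions to bounded-confidence models. arXiv:2012.00755.

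[14] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[15] M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand. Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side. arXiv:1506.02320.
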